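\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\dist}{dist}

\title{Combinatorial Depth Decays with Width:\\ Sharp Effective Capacity of Random MoE Layers via Conic Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

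\begin{document}
\maketitle

\begin{abstract}
A Top-$k$ Mixture-of-Experts (MoE) layer with $N$ experts of width $H$ has at most $\binom Nk$ times as many linear regions as a dense layer of width $kH$. Su, Tang, Gong and Liu asserted that random layers attain this factor, up to a constant, on data manifolds. We determine the true factor. For flat data of dimension $d\gg\ln\binom Nk$, with $N\gg k$ and $kH\sim\alpha d$, a Gaussian layer gains a factor $\binom Nk^{\theta+o(1)}$ with high probability, where
\[
\theta=1\quad\text{if }\alpha\le2,\qquad\qquad \theta=(\alpha-1)^{-2}\quad\text{if }\alpha>2.
\]
In expectation, no router with independent isotropic rows has a larger exponent, and no load-balanced router has a smaller one. A structured router of rank $2k$ restores the exponent $1$ for the same random experts. On a fixed compact manifold of unit-norm inputs, the expected count is $\Theta\big((kH+k\sqrt{\ln(N/k)})^{d}\big)$, so Gaussian routing is worth about $\sqrt{\ln(N/k)}$ additional neurons per active expert.
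\end{abstract}

\section{Introduction}

An MoE layer stores many experts and evaluates only a few of them on each input \citep{shazeer,dai}. One explanation of its strength is combinatorial: a router that selects $k$ of $N$ experts can assemble $\binom Nk$ different networks at the price of running one.

Su, Tang, Gong and Liu \citep{su} made this explanation geometric. They identified the routing partition with a section of the normal fan of the hypersimplex, and bounded the number of linear regions by $\binom Nk$ times that of a dense layer of equal active width. They then introduced the \emph{effective capacity}, the number of regions that meet a data manifold. For random experts and a random isotropic router they stated that its expectation has order $\binom Nk(kH)^{d}$, where $d$ is the dimension of the manifold. They called this \emph{Combinatorial Resilience}.

Their argument treats each routing cone as if the active neurons cut it into as many pieces as they cut the whole space. But routing cones are narrow, and most intersections of random hyperplanes may miss them. We show that the stated lower bound fails. This leaves the underlying question open: \textbf{\textit{how much of the factor $\binom Nk$ does a random MoE layer realize?}}

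The answer is a fractional power. Confining the input to a routing cone has the same effect on the expected count as deleting a random number of input dimensions. For a Gaussian router this number has the lower tail of twice a Poisson variable with mean $\ln\binom Nk$. Lost dimensions are harmless while the active width is below $2d$. Above that width, each of them costs a constant factor. Our results are the following.
\begin{itemize}
\item \textbf{The Dimension Cost of Routing:} We give an exact formula for the expected count on flat data, and find the asymptotics of the angles of the hypersimplex that enter it (Section~\ref{sec:cost}).
\item \textbf{The Inverse-Square Law:} When $kH/d\to\alpha>2$, the gain over a dense layer is $\binom Nk^{(\alpha-1)^{-2}+o(1)}$, in expectation and with high probability. No other isotropic law for the router rows improves the exponent (Section~\ref{sec:law}).
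\item \textbf{An Additive Law on Manifolds:} On a fixed manifold, a Gaussian MoE layer has the effective capacity of a dense layer of width $kH+k\sqrt{\ln(N/k)}$, up to constants that do not depend on $N$, $k$ or $H$ (Section~\ref{sec:manifold}).
\item \textbf{Architectural Laws:} We bound the gain of an arbitrary router from below by its routing entropy, construct a router that recovers the full exponent, and derive the effect of granularity and of shared experts (Section~\ref{sec:design}).
\end{itemize}

\section{Related Work}

\subsection{Theory of Mixture-of-Experts}
The closest work is \citep{su}, from which we take the model, the hypersimplex description and the question. Boix-Adser\`a and Rigollet \citep{br} proved approximation separations between layers of different granularity, using routers that give substantial Gaussian mass to many coalitions. Our Lemma~\ref{lem:balance} is a statement of the same kind. More recent papers treat the discontinuities of Top-$k$ routing \citep{tran}, low-rank routers \citep{wong}, and the statistical benefit of sparse routing \citep{nguyen}. We know of no earlier determination of the number of regions that a random router and random experts produce together.

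\subsection{Linear Regions at Initialization}
Hanin and Rolnick \citep{hanin} showed that random deep ReLU networks have far fewer regions than the maximum. Related bounds hold for maxout networks \citep{tseran} and on data manifolds \citep{tiwari}. These papers concern continuous networks without routing. For one dense layer the count is Schl\"afli's, and its threshold at width $2d$ is due to Cover \citep{cover}.

\subsection{Conic Integral Geometry}
Hug and Schneider \citep{hs} computed the expected intrinsic volumes of a typical cell of a random central arrangement. Their behavior in high dimension, including the change at Cover's threshold, is studied in \citep{hs2,gkt}. Face numbers of randomly projected polytopes are given by angle sums \citep{as}, and the resulting threshold $2k\ln(N/k)$ is familiar from Donoho and Tanner \citep{dt}. Leroux and Rademacher \citep{lr} count $k$-facets of Gaussian samples through a one-dimensional integral, and we use a similar integral in Appendix~\ref{app:manifold}.

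Our exact formula is a direct combination of these classical tools. The new contributions are the exponent, its validity for individual random layers, its two extremal properties, and the order of growth on manifolds.

\section{Preliminaries: Random MoE Layers as Conic Tessellations}

Throughout, $N\ge2k$ and
\[
n=kH,\qquad L=\ln\binom Nk,\qquad \ell=\ln(N/k),\qquad \Phi(n,t)=\sum_{s=0}^{t}\binom ns,
\]
with $\Phi(n,t)=0$ for $t<0$. Note that $k\ell\le L\le k(\ell+1)$ and $\ln N\le L$. We write $g$ for a standard Gaussian vector, $\gamma$ for its law, $\varphi$ for its density, and $Q$ for the one-dimensional upper tail. ``With high probability'' (w.h.p.) means with probability tending to $1$.

\subsection{Effective Capacity via Linear Regions}

The router has rows $w_1,\dots,w_N\in\R^{d_{in}}$. A coalition $I\subset\{1,\dots,N\}$ of size $k$ is selected on the open \emph{routing cone}
\[
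\Omega_I=\Big\{x:\ \min_{i\in I}\langle w_i,x\rangle>\max_{i\notin I}\langle w_i,x\rangle\Big\}.
\]
Each expert has $H$ ReLU neurons. Let $\A_I$ be the set of $n$ hyperplanes of the neurons in coalition $I$.

\begin{definition}[Effective Capacity]
A \textbf{region} is a connected component of $\Omega_I\setminus\bigcup\A_I$ for some $I$. For a data set $\M$, let $R(\M)$ be the number of regions that meet $\M$.
\end{definition}

These are the cells counted in \citep{su}. On each of them the coalition is constant and every active expert is linear. The gate values play no role. There are no biases unless we say so. A bias amounts to appending a coordinate $1$ to the input.

\begin{assumption}[Random Weights]\label{ass:random}
The weight vectors of the neurons are independent standard Gaussians, independent of the router. The router is called \textbf{Gaussian} if its rows are independent standard Gaussians. It is called \textbf{isotropic} if its rows are independent samples from a rotation-invariant law with no atom at $0$.
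\end{assumption}

By \emph{flat data} of dimension $d\ge1$ we mean the unit sphere $\Sph^d$ of a $(d+1)$-dimensional subspace. Restriction to the subspace preserves Assumption~\ref{ass:random}, so for flat data we take $d_{in}=d+1$. A dense layer of width $n$ almost surely has $2\Phi(n-1,d)$ regions on $\Sph^d$, which is also the maximum \citep{cover}. The \textbf{routing gain} is
\[
\Gamma=\frac{R(\Sph^d)}{2\Phi(n-1,d)}\ \le\ \binom Nk.
\]

\subsection{Conic Intrinsic Volumes}

In this subsection $\Omega\ne\R^p$ is a nonempty open polyhedral cone in $\R^p$.

\begin{definition}[Dimension Cost]
The point of $\overline\Omega$ nearest to $g$ lies in the relative interior of a unique face. The codimension of that face is a random variable $J(\Omega)$, the \textbf{dimension cost} of $\Omega$. We write $J_{N,k}$ for the dimension cost of
\[
C_I=\Big\{z\in\R^N:\ \min_{i\in I}z_i>\max_{i\notin I}z_i\Big\},
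\]
the open normal cone of the hypersimplex $\Delta_{k,N}$ at a vertex. Its law does not depend on $I$.
\end{definition}

The probabilities $\Prob(J(\Omega)=j)$ are the conic intrinsic volumes of $\overline\Omega$ in reverse order. We use two standard identities. The first is a form of the Steiner formula (\citep{mt}; see \citep[Eq.~(36)]{gkz}, applied to the polar cone). For $0<r\le1$,
\begin{equation}\label{eq:steiner}
\E\,r^{J(\Omega)}=F_r(\Omega),\qquad\text{where}\quad F_r(A):=\E\exp\Big(-\frac{r^{-2}-1}{2}\dist^2(g,A)\Big).
\end{equation}
For the second, let $G_t(\Omega)$ be the probability that the span of $t+1$ independent Gaussian vectors meets $\Omega$. The Crofton and Gauss--Bonnet formulas \citep[Eqs.~(16), (18), (20)]{gkz} give, for all $t\ge0$,
\begin{equation}\label{eq:crofton}
G_t(\Omega)=2\,\Prob\big(J(\Omega)\in\{t,t-2,t-4,\dots\}\big).
\end{equation}
We put $F_r(\emptyset)=G_t(\emptyset)=0$.

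\section{Conic Structure and Capacity Analysis}

We first express the expected count through the dimension cost. We then evaluate it on flat data of high dimension, and finally on a fixed curved manifold.

\subsection{The Cost of Routing: From Hypersimplices to Lost Dimensions}\label{sec:cost}

\begin{proposition}[Exact Expected Capacity]\label{prop:exact}
For a fixed router,
\[
\E R(\Sph^d)=2\sum_{I:\,\Omega_I\ne\emptyset}\E\,\Phi\big(n-1,d-J(\Omega_I)\big).
\]
For a Gaussian router, $\E R(\Sph^d)=2\binom Nk\E\,\Phi(n-1,d-J_{N,k})$. If a Gaussian layer on $\R^d$ also has independent standard Gaussian biases in the router and the experts, then
\[
\E R(\R^d)=\binom Nk\,\E\,\Phi(kH,\,d-J_{N,k}).
\]
\end{proposition}

The last expression is the upper bound $\binom Nk\Phi(kH,d)$ of \citep{su} with the dimension lowered by $J_{N,k}$. The proof is in Appendix~\ref{app:exact}. The next lemma, proved in Appendix~\ref{app:cost}, measures the loss.

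\begin{lemma}[Generating Function of the Cost]\label{lem:cost}
\leavevmode
\begin{enumerate}
\item[(i)] For every cone $\Omega$ as above and every $r\in(0,1]$, we have $\E\,r^{J(\Omega)}\ge\gamma(\Omega)^{1-r^2}$.
\item[(ii)] As $N/k\to\infty$, uniformly in $r\in(0,1]$, we have $\E\,r^{J_{N,k}}=\exp\big(-(1-r^2)L+o(L)\big)$.
\end{enumerate}
\end{lemma}

Since $\gamma(C_I)=e^{-L}$, the cones of the hypersimplex are asymptotically extremal in (i). The function $e^{-(1-r^2)L}$ is the generating function of twice a Poisson variable with mean $L$.

\subsection{Capacity in High Dimension: The Inverse-Square Law}\label{sec:law}

\begin{definition}[Proportional Regime]
A sequence of parameters $(N,k,H,d)$ is in the \textbf{proportional regime} if
\[
N/k\to\infty,\qquad L=o(d),\qquad n/d\to\alpha\in(0,\infty).
\]
Here $k$ may be bounded or unbounded. We put $\rho=1/\max\{1,\alpha-1\}$.
\end{definition}

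\begin{theorem}[Upper Bound for All Isotropic Routers]\label{thm:upper}
In the proportional regime, every sequence of isotropic routers satisfies
\[
\E\,\Gamma\le\binom Nk^{\rho^2+o(1)}.
\]
\end{theorem}

The law of the rows may vary along the sequence, and no moment condition is needed. The proof is in Appendix~\ref{app:upper}. Gaussian routers attain the bound.

\begin{theorem}[Matching Lower Bound: The Inverse-Square Law]\label{thm:main}
In the proportional regime, a Gaussian router satisfies
\[
\frac{\ln\Gamma}{\ln\binom Nk}\ \longrightarrow\ \rho^2=
\begin{cases}1,&\alpha\le2,\\ (\alpha-1)^{-2},&\alpha>2,\end{cases}
\]
in probability. The same limit holds with $\E\,\Gamma$ in place of $\Gamma$.
\end{theorem}

\begin{example}[Expansion Ratios]
Active widths $2d$, $3d$ and $4d$ give the exponents $1$, $1/4$ and $1/9$. At width $4d$, the $\binom Nk$ coalitions together supply as many regions as $\binom Nk^{1/9+o(1)}$ dense layers of that width.
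\end{example}

\begin{remark}[Origin of the Square]
Each lost dimension multiplies the dense count by about $\rho$. The expected gain is therefore governed by $\binom Nk\E\rho^{J_{N,k}}$, which Lemma~\ref{lem:cost} evaluates. When $\rho<1$, this average is carried by the exponentially unlikely values $J_{N,k}\approx2\rho^2L$. Convergence in probability thus needs its own argument. Appendix~\ref{app:main} gives one, by writing the count as a sum of weighted pieces on which each neuron has little influence.
\end{remark}

The expectation can also be evaluated when $L$ is comparable to $d$.

\begin{theorem}[Variational Formula]\label{thm:phase}
Let the router be Gaussian and put
\[
\mathcal B=\min_{0<r\le1}\ \frac{(1+r)^{kH}}{r^{d}}\binom Nk^{r^2}.
\]
As $N/k\to\infty$, uniformly in $d,H\ge1$,
\[
d^{-1/2}e^{-o(L)}\,\mathcal B\ \le\ \E R(\Sph^d)\ \le\ e^{o(L)}\,\mathcal B.
\]
\end{theorem}

\begin{remark}[Two Thresholds Add]
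The minimum takes the full value $2^{kH}\binom Nk$ exactly when $d\ge\frac12kH+2\ln\binom Nk$. The first term is Cover's threshold for the neurons. The second is the Donoho--Tanner threshold for the router. Theorem~\ref{thm:phase} is proved in Appendix~\ref{app:phase}.
\end{remark}

\subsection{Effective Capacity on a Fixed Manifold}\label{sec:manifold}

The exponent $\rho^2$ vanishes as $\alpha\to\infty$, which is the direction of the manifold hypothesis. For a fixed manifold we can determine the capacity up to constants.

\begin{theorem}[The Additive Law]\label{thm:manifold}
Let $\M$ be a compact smooth submanifold of the unit sphere of $\R^{d_{in}}$, of dimension $d\ge1$, and let the router be Gaussian. There are constants $c,C>0$, depending only on $\M$ and $d_{in}$, such that for all $k,H\ge1$ and $N\ge2k$,
\[
c\,\Big(kH+k\sqrt{\ln(N/k)}\Big)^{d}\ \le\ \E R(\M)\ \le\ C\,\Big(kH+k\sqrt{\ln(N/k)}\Big)^{d}.
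\]
The same holds if the experts, the router, or both have independent standard Gaussian biases.
\end{theorem}

The proof is in Appendix~\ref{app:manifold}.

\begin{remark}[Comparison with Combinatorial Resilience]
Take $\M$ to be the whole unit sphere, with biases in the experts only. This satisfies the hypotheses of the lower bound in \citep[Section~4.3]{su}, and the volume ratio in that bound equals $1$. The bound asserts order $\binom Nk(kH)^d$. By Theorem~\ref{thm:manifold}, the order is $(kH)^d$ whenever $H\ge\sqrt{\ln(N/k)}$, so the entire factor $\binom Nk$ is lost. The worst-case upper bound of \citep{su} is unaffected.
\end{remark}

\section{Architectural Laws: Routers, Granularity and Shared Experts}\label{sec:design}

\subsection{The Role of the Router}

We keep the experts random and ask: \textbf{\textit{what can a different router achieve?}} The first answer is a lower bound that depends only on how the router distributes its load.

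\begin{theorem}[Entropy Lower Bound]\label{thm:entropy}
In the proportional regime, take any sequence of fixed routers with distinct rows. Let $p_I=\gamma(\Omega_I)$ and $\mathrm{Ent}=-\sum_Ip_I\ln p_I$. For every fixed $r\in(0,\rho)$,
\[
\E\,\Gamma\ \ge\ \sum_Ip_I^{\,1-r^2}-o(1)\ \ge\ e^{r^2\,\mathrm{Ent}}-o(1).
\]
\end{theorem}

Every \emph{load-balanced} router, meaning one with $\mathrm{Ent}=(1-o(1))L$, therefore has exponent at least $\rho^2$. This cannot be improved. Orthonormal rows, available when $N\le d+1$, are exactly balanced and have cost $J_{N,k}$, so they give the same expected count as Gaussian rows. On the other hand, some routers do much better.

\begin{proposition}[Recovering the Full Exponent]\label{prop:moment}
Let $d\ge2k$ and $w_i=(i,i^2,\dots,i^{2k},0,\dots,0)$. Almost surely,
\[
R(\Sph^d)\ge\binom Nk\Phi(n,d+1-2k).
\]
In the proportional regime this gives $\Gamma=\binom Nk^{1-o(1)}$ for every $\alpha$.
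\end{proposition}

Both results are proved in Appendix~\ref{app:design}, and Table~\ref{tab:summary} collects the exponents.

\begin{remark}[Independence Is Needed]
Apply one uniformly random rotation to all rows in Proposition~\ref{prop:moment} and relabel them at random. The rows then have a common rotation-invariant law, and the exponent is still $1$. So Theorem~\ref{thm:upper} fails without independence of the rows.
\end{remark}

\begin{table}[t]
\centering
\caption{\textbf{Routing gain $\binom Nk^{\theta+o(1)}$ with Gaussian experts,} in the proportional regime with $\alpha>2$.}
\label{tab:summary}
\begin{tabular}{llll}
\toprule
\textbf{Router}&\textbf{Exponent $\theta$}&\textbf{Sense}&\textbf{Result}\\
\midrule
Gaussian&$(\alpha-1)^{-2}$&w.h.p.\ and in expectation&Theorem~\ref{thm:main}\\
Independent isotropic rows&at most $(\alpha-1)^{-2}$&w.h.p.\ and in expectation&Theorem~\ref{thm:upper}\\
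Load-balanced&at least $(\alpha-1)^{-2}$&in expectation&Theorem~\ref{thm:entropy}\\
Moment curve, rank $2k$&$1$&almost surely&Proposition~\ref{prop:moment}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Fine-Grained and Shared Experts}

As in \citep{su}, splitting by a divisor $m$ of $H$ replaces $(N,k,H)$ with $(mN,mk,H/m)$. This preserves $n$ and $\ell$, and multiplies $L$ by $(1+o(1))m$ as $N/k\to\infty$. Substituting into Theorems~\ref{thm:main} and~\ref{thm:manifold} gives the following.

\begin{corollary}[Effect of Granularity]
Let the split layer be Gaussian. In the proportional regime, if $mL=o(d)$, its gain is $\binom Nk^{m(\rho^2+o(1))}$ w.h.p. On a fixed manifold as in Theorem~\ref{thm:manifold}, its expected capacity is $\Theta\big(n^d(1+m\sqrt\ell/H)^d\big)$.
\end{corollary}

In high dimension, splitting therefore keeps paying beyond the limit $m=\lfloor H/d\rfloor$ proposed in \citep{su}. On a fixed manifold it changes only constants until the experts have fewer than $\sqrt\ell$ neurons each.

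\begin{remark}[Shared Experts]
Our proofs use only that, for each fixed $I$, the hyperplanes of $\A_I$ are independent Gaussians that are independent of the router. With a Gaussian shared expert of width $H_s$, all theorems and propositions above hold with $kH+H_s$ in place of $kH$. Moreover, by linearity of expectation over $I$, the value $\E R(\M)$ on any data set depends on $H$ and $H_s$ only through $kH+H_s$.
\end{remark}

\section{Conclusion}

A random MoE layer on high-dimensional flat data keeps the full exponent of $\binom Nk$ until its active width reaches twice the data dimension. Beyond that point the exponent is $(\alpha-1)^{-2}$, which is the best possible for independent isotropic rows and the worst possible for balanced routers. On a fixed manifold, Gaussian routing adds $k\sqrt{\ln(N/k)}$ to the effective width.

These results concern one layer with random experts, and say nothing about trained experts. Our error terms in the exponents decay only with $\ln(N/k)$, so Proposition~\ref{prop:exact} is the appropriate statement for small expert pools. We leave open the exponent for curved manifolds of growing dimension.

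\appendix

\section{Missing Proof of Proposition~\ref{prop:exact}}\label{app:exact}

\begin{proof}
For a set $S$ of neurons of coalition $I$, let $V_S$ be the intersection of their hyperplanes, with $V_\emptyset=\R^{d+1}$. Call $S$ \emph{good} for $I$ if $V_S\cap\Omega_I\ne\emptyset$. Subsets of good sets are good. Almost surely the hyperplanes are in general position. Since $0\notin\Omega_I$, good sets then have at most $d$ elements, and
\begin{equation}\label{eq:good}
\#\{\text{regions in }\Omega_I\}=\#\{\text{sets that are good for }I\}.
\end{equation}
This is the usual deletion--restriction induction \citep{zas}. The two sides agree when there are no hyperplanes. Inserting a hyperplane increases each side by the corresponding quantity for the arrangement induced on its intersection with $\Omega_I$.

If $|S|=s\le d$, then $V_S$ is a uniformly random subspace of dimension $d+1-s$. For a fixed router, the expectation of \eqref{eq:good} is thus $\sum_{s\le d}\binom nsG_{d-s}(\Omega_I)$. Pascal's rule gives $\binom nt+\binom n{t-2}+\dots=\Phi(n-1,t)$. By \eqref{eq:crofton}, for a cone $\Omega$ in any dimension,
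\begin{equation}\label{eq:sum}
\sum_{s=0}^d\binom nsG_{d-s}(\Omega)=2\,\E\,\Phi\big(n-1,d-J(\Omega)\big).
\end{equation}
This proves the first formula.

A Gaussian router restricted to an independent subspace of dimension $t+1\le d+1$ is an $N\times(t+1)$ Gaussian matrix. The subspace meets $\Omega_I$ exactly when the column span of this matrix meets $C_I$. Hence $\E\,G_t(\Omega_I)=G_t(C_I)$, and \eqref{eq:sum} gives the second formula.

For the third, add one more Gaussian hyperplane, common to all coalitions. The expected count becomes $2\binom Nk\E\,\Phi(n,d-J_{N,k})$. By rotation invariance, each side of the new hyperplane carries the same expected count as the half-space $\{x_{d+1}>0\}$. The regions in that half-space correspond to those of the layer with biases on $\R^d$.
\end{proof}

We record the price of a lost dimension, which underlies the thresholds in \citep{hs2,gkt}. Put
\[
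\psi(j)=\frac{\Phi(n-1,d-j)}{\Phi(n-1,d)}.
\]
By Proposition~\ref{prop:exact}, a fixed router has $\E\,\Gamma=\sum_I\E\,\psi(J(\Omega_I))$, where the sum is over nonempty cones.

\begin{lemma}\label{lem:ratio}
In the proportional regime, the following hold eventually.
\begin{enumerate}
\item[(i)] If $0<r<\rho$ is fixed and $j_1=o(d)$, then $\psi(j)\ge r^j$ for $0\le j\le j_1$.
\item[(ii)] If $\rho<r<1$ is fixed, then $\psi(j)\le r^j$ for all $j\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\binom{n-1}{s-1}/\binom{n-1}s=s/(n-s)$ for $1\le s\le n-1$. In case (ii), $\alpha>2$, and for $s\le d$ this ratio is at most $d/(n-d)\le r$. So $\Phi(n-1,t-1)\le r\,\Phi(n-1,t)$ for all $t\le d$.

For (i), let $d-j_1\le t\le d$. If $t\ge n$, then $\Phi(n-1,t-1)=\Phi(n-1,t)$. Otherwise $\binom{n-1}{t-i}/\binom{n-1}t\ge\rho^i-o(1)$ for each fixed $i$, uniformly in $t$. Summing over $i$ gives $\binom{n-1}t/\Phi(n-1,t)\le1-\rho+o(1)$. In both cases $\Phi(n-1,t-1)\ge(\rho-o(1))\Phi(n-1,t)$.
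\end{proof}

\section{Missing Proof of Lemma~\ref{lem:cost}}\label{app:cost}

The case $r=1$ is trivial. For $0<r<1$, here and below, write
\[
\lambda=1-r^2,\qquad \beta=r^{-2}-1=\frac{\lambda}{1-\lambda}.
\]
The functional $F_r$ is monotone under inclusion, subadditive under unions, and multiplicative under Cartesian products. For a unit vector $e$ and $t\ge0$,
\begin{equation}\label{eq:half}
F_r\big(\{x:\langle e,x\rangle\ge t\}\big)\le e^{-\lambda t^2/2}.
\end{equation}
Indeed, $\frac\beta2y_+^2\ge ay-\frac{a^2}{2\beta}$ for $a\ge0$. With $y=t-\langle e,g\rangle$, this bounds the left side by $\exp(-at+\frac{a^2}{2\lambda})$. Take $a=\lambda t$.

\begin{proof}[Proof of (i)]
We follow the Pr\'ekopa--Leindler approach to Gaussian concentration \citep{maurey,bl}. That inequality states that $\int f\ge(\int f_1)^\lambda(\int f_2)^{1-\lambda}$ for nonnegative measurable functions with $f(\lambda x+(1-\lambda)y)\ge f_1(x)^\lambda f_2(y)^{1-\lambda}$ for all $x,y$.

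Let $x\in\Omega$, $y\in\R^p$ and $z=\lambda x+(1-\lambda)y$. Then $\beta\dist^2(z,\Omega)\le\lambda(1-\lambda)|x-y|^2$, so
\[
|z|^2+\beta\dist^2(z,\Omega)\le\lambda|x|^2+(1-\lambda)|y|^2.
\]
We may therefore take $f_1=\mathbf 1_\Omega\varphi$, $f_2=\varphi$ and $f=\varphi\,e^{-\beta\dist^2(\cdot,\Omega)/2}$. This gives $F_r(\Omega)\ge\gamma(\Omega)^\lambda$, and \eqref{eq:steiner} finishes the proof.
\end{proof}

\begin{proof}[Proof of (ii)]
The lower bound follows from (i). For the upper bound, define $t$ by $Q(t+1)=8L/N$. Since $\ln(N/L)=(1-o(1))\ell$, we have $t>0$ eventually and $t^2/2=(1-o(1))\ell$. Now
\[
C_I\subset\{z:z_i\ge t\text{ for all }i\in I\}\ \cup\ \{z:z_i\le t\text{ for all }i\notin I\}.
\]
By \eqref{eq:half}, the first set has $F_r\le e^{-\lambda kt^2/2}=e^{-(1-o(1))\lambda L}$. For the second, $1-e^{-\beta/2}\ge\lambda/4$ gives
\[
F_r\big((-\infty,t]\big)\le1-\frac\lambda4Q(t+1)=1-\frac{2\lambda L}N.
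\]
As $N-k\ge N/2$, the second set has $F_r\le e^{-\lambda L}$. The choice of $t$ does not depend on $r$, so the estimate is uniform.
\end{proof}

\section{Missing Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We use one concentration bound. If $u_i$ are independent uniform unit vectors in $\R^p$ and $a$ is a fixed coefficient vector, then
\begin{equation}\label{eq:unit}
\Prob\Big(\Big|\sum_ia_iu_i\Big|>(1+\delta)|a|\Big)\le e^{-c_\delta p}.
\end{equation}
To see this, put $v=\sum_i a_iu_i$. The inequality $\E e^{\langle\xi,u_i\rangle}\le e^{|\xi|^2/(2p)}$ gives $\E e^{s|v|^2}=\E e^{\sqrt{2s}\langle g,v\rangle}\le\E e^{s|a|^2|g|^2/p}$ for $s\ge0$. So the Chernoff bound for a $\chi^2_p$ variable applies.

\begin{proof}
Since $\Gamma\le e^L$, we may assume $\rho<1$. Fix $r\in(\rho,1)$ and $\delta\in(0,1)$. Constants $c,C>0$ may depend on $r$ and $\delta$. Write $w_i=\sigma_iu_i$ with $\sigma_i=|w_i|$, and condition on the lengths. The $u_i$ are independent and uniform on $\Sph^d$. By Lemma~\ref{lem:ratio}(ii) and \eqref{eq:steiner},
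\[
\E\,\Gamma\le\sum_I\E F_r(\Omega_I).
\]
All estimates below are uniform in the lengths.

\textbf{A common threshold.} Let $K=k\ell^2$, so that $L=o(K)$ and $K=o(N)$. For $\tau>0$ put
\[
a_i=\tau/\sigma_i,\qquad t_i=\max\{1,a_i\},\qquad q_i=Q\big((1+\delta)t_i\big).
\]
As $\tau$ increases, $\sum_iq_i$ moves continuously from $NQ(1+\delta)$ to $0$. Choose $\tau$ with $\sum_iq_i=K$. Comparing the scores with $(1-\delta)\tau$ shows that $\Omega_I\subset P_I\cup P_I'$, where
\[
P_I=\{x:\langle u_i,x\rangle\ge(1-\delta)a_i\ \ \forall i\in I\},\qquad
P_I'=\{x:\langle u_i,x\rangle\le(1-\delta)a_i\ \ \forall i\notin I\}.
\]

\textbf{The sets $P_I$.} Let $v=\sum_{i\in I}a_iu_i$. On $P_I$ we have $\langle v,x\rangle\ge(1-\delta)|a_I|^2$. By \eqref{eq:unit} and \eqref{eq:half},
\[
\E F_r(P_I)\le\exp\Big(-\frac\lambda2\Big(\frac{1-\delta}{1+\delta}\Big)^2|a_I|^2\Big)+e^{-cd}.
\]
Since $q_i\ge c\,e^{-(1+2\delta)^2a_i^2/2}$, the first term is at most $\prod_{i\in I}Cq_i^\kappa$, where
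\[
\kappa=\frac{\lambda(1-\delta)^2}{(1+\delta)^2(1+2\delta)^2}\in(0,1).
\]
H\"older's inequality gives $\sum_iq_i^\kappa\le N^{1-\kappa}K^\kappa$. Therefore
\[
\sum_I\E F_r(P_I)\le\frac{(CN^{1-\kappa}K^\kappa)^k}{k!}+e^{L-cd}\le\big(eC\,e^{(1-\kappa)\ell}\ell^{2}\big)^k+o(1)=e^{(1-\kappa+o(1))L}.
\]

\textbf{The sets $P_I'$.} Fix $I$ and condition on the vector $g$ in the definition of $F_r$. Outside an event of probability $e^{-cd}$, we have $|g|\ge\sqrt{d+1}/(1+\delta/2)$. The variables $y_i=\langle u_i,g\rangle$ are independent, each distributed as $|g|\xi_1/|\xi|$ for a Gaussian vector $\xi$. Hence
\[
\Prob(y_i\ge t_i\mid g)\ge q_i-\Prob\big(|\xi|>(1+\delta)|g|\ \big|\ g\big)\ge q_i-e^{-cd}.
\]
Let $T=\{i\notin I:y_i\ge t_i\}$. Since $\ln N=o(d)$, its expected size is at least $K-k-1$. By Chernoff's bound, $|T|\ge K/2$ except with probability $e^{-cK}$.

Put $Y^2=\sum_{i\in T}y_i^2\ge|T|$ and $v'=\sum_{i\in T}y_iu_i$. For $x\in P'_I$ and $i\in T$ we have $\langle u_i,x\rangle\le(1-\delta)y_i$. Thus $\langle v',g-x\rangle\ge\delta Y^2$. The component of $v'$ along $g$ has length $Y^2/|g|$. Given $g$ and all the $y_i$, the components of the $u_i$ in $g^\perp$ have independent uniform directions and lengths at most $1$. By \eqref{eq:unit}, the component of $v'$ in $g^\perp$ has length at most $2Y$, except with probability $e^{-cd}$. Outside the three exceptional events,
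\[
\dist(g,P_I')\ge\frac{\delta Y^2}{Y^2/|g|+2Y}\ge\frac\delta3\min\{|g|,Y\}\ge c\sqrt{\min\{d,K\}}.
\]
It follows that $\sum_I\E F_r(P_I')\le Ce^{L-c\min\{d,K\}}=o(1)$.

Altogether $\limsup L^{-1}\ln\E\,\Gamma\le1-\kappa$. Let $\delta\downarrow0$ and then $r\downarrow\rho$.
\end{proof}

\section{Missing Proof of Theorem~\ref{thm:main}}\label{app:main}

We first show that a Gaussian routing cone has nearly its average mass, on the logarithmic scale, once the dimension is much larger than $L$.

\begin{lemma}\label{lem:balance}
Take a Gaussian router on $\R^p$, where $N/k\to\infty$ and $L=o(p)$. For a given coalition $I$ and fixed $\varepsilon>0$, w.h.p.\ $\gamma(\Omega_I)\ge e^{-(1+\varepsilon)L}$.
\end{lemma}

\begin{proof}
Scale the router matrix $W$ so that its entries have variance $1/p$. Fix $\delta\in(0,1)$, and let
\[
\mathcal T=\big\{a\in\R^N:\ |a|=1,\ \|a\|_1\le(3+1/\delta)\sqrt k\big\}.
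\]
Splitting each $|g_i|$ at height $\sqrt{2\ell}$ and using $\E(|g_i|-\sqrt{2\ell})_+^2\le e^{-\ell}=k/N$, we get
\[
\omega:=\E\sup_{a\in\mathcal T}\langle g,a\rangle\le(3+1/\delta)\sqrt{2k\ell}+\sqrt k=o(\sqrt p).
\]
Gordon's theorem \citep{gordon} states that $\sqrt p\min_{a\in\mathcal T}|W^\top a|\ge\sqrt{p-1}-\omega-s$ with probability at least $1-e^{-s^2/2}$. So w.h.p.\ $|W^\top a|\ge1-\delta$ on $\mathcal T$. Since $\ln N=o(p)$, w.h.p.\ every row also has length at most $1+\delta$. Assume both events, and put $t=(1+\delta)\sqrt{2\ell}$.

We claim that some $x_0$ with $|x_0|\le r_0:=(1+2\delta)t\sqrt k/(1-\delta)$ satisfies
\[
Wx_0\in B:=\{z:\ z_i\ge(1+2\delta)t\ \text{ for }i\in I,\quad z_i\le\delta t\ \text{ for }i\notin I\}.
\]
Otherwise a unit vector $a$ strictly separates $B$ from the image of the ball of radius $r_0$:
\[
r_0|W^\top a|<\inf_{z\in B}\langle a,z\rangle.
\]
The infimum is finite only if $a\ge0$ on $I$ and $a\le0$ off $I$. It then equals $(1+2\delta)t\|a_I\|_1-\delta t\|a_{I^c}\|_1$. Its positivity, together with $\|a_I\|_1\le\sqrt k$, forces $a\in\mathcal T$. But then $r_0|W^\top a|\ge(1+2\delta)t\sqrt k$, which is at least the infimum. This contradiction proves the claim.

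Let $D$ be the symmetric set on which $|\langle w_i,x\rangle|<\delta t$ for $i\in I$ and $|\langle w_i,x\rangle|<t$ for $i\notin I$. Then $x_0+D\subset\Omega_I$. By \v{S}id\'ak's inequality \citep{sidak}, the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So eventually
\[
\gamma(D)\ge2^{-k}(1-k/N)^N\ge e^{-3k}.
\]
By symmetry of $D$, we have $\gamma(x_0+D)=e^{-|x_0|^2/2}\int_D\cosh\langle x_0,x\rangle\,d\gamma(x)\ge e^{-r_0^2/2-3k}$. Finally, $r_0^2/2\le(1+O(\delta))L$ and $k=o(L)$. Take $\delta$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:upper} and Markov's inequality give both upper bounds. For the lower bounds, fix $r\in(0,\rho)$ and $\varepsilon>0$. It suffices to show that w.h.p.
\begin{equation}\label{eq:goal}
\Gamma\ge\tfrac12e^{(r^2-2\varepsilon)L}.
\end{equation}
Put $h=\lceil L^{3/4}d^{1/4}\rceil$ and $s_0=d-h$. Then
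\[
L=o(h),\qquad h=o(d),\qquad \nu:=nh^2/d^2=o(L).
\]

Suppose first that $n\le s_0$. The intersection of all hyperplanes in $\A_I$ has dimension greater than $h$ and is independent of the router. By Lemma~\ref{lem:balance} it meets $\Omega_I$ w.h.p., and then $\Omega_I$ contains $2^n$ regions by \eqref{eq:good}. By Markov's inequality, w.h.p.\ this happens for at least half of the coalitions, which gives \eqref{eq:goal}. From now on assume $n>s_0$.

\textbf{Splitting the count.} For a coalition $I$ and a set $S_0$ of $s_0$ of its neurons, define
\[
Z=\sum_{\substack{S\supseteq S_0,\ |S|\le d\\ S\text{ good for }I}}\binom{|S|}{s_0}^{-1},
\qquad
X(I,S_0)=\Phi(n,s_0-1)\,\mathbf 1\{S_0\text{ is good for }I\}+\binom n{s_0}Z.
\]
Average over $S_0$. The second term of $X$ averages to the number of good sets of size between $s_0$ and $d$. Since subsets of good sets are good, the fraction of good sets of each size $s<s_0$ is at least the fraction of good sets of size $s_0$. So the first term averages to at most the number of good sets of size less than $s_0$. By \eqref{eq:good},
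\begin{equation}\label{eq:avg}
R(\Sph^d)\ \ge\ e^L\cdot\operatorname*{avg}_{I,S_0}X(I,S_0).
\end{equation}

\textbf{The mean of one piece.} Fix $(I,S_0)$. The subspace $V_{S_0}$ has dimension $h+1$, and the router restricted to it is Gaussian. By Lemma~\ref{lem:balance}, w.h.p.\ the cone $\Omega'=\Omega_I\cap V_{S_0}$ has Gaussian measure at least $e^{-(1+\varepsilon)L}$ in $V_{S_0}$. Condition on a router and on hyperplanes of $S_0$ for which this holds. Write $\E'$ for expectation over the remaining neurons.

A superset of $S_0$ of size $s\le d$ is good with probability $G_{d-s}(\Omega')$, computed in $V_{S_0}$. Also $G_{d-s}(\Omega')=1$ for $s<s_0$. Using $\binom n{s_0}\binom{n-s_0}{s-s_0}=\binom ns\binom s{s_0}$ and \eqref{eq:sum}, we obtain
\[
\E'X=\sum_{s=0}^d\binom nsG_{d-s}(\Omega')=2\Phi(n-1,d)\ \E\,\psi\big(J(\Omega')\big).
\]
Since $J(\Omega')\le h+1=o(d)$, Lemma~\ref{lem:ratio}(i) and Lemma~\ref{lem:cost}(i) give
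\begin{equation}\label{eq:mean}
\E'X\ge2\Phi(n-1,d)\,e^{-(1+\varepsilon)(1-r^2)L}.
\end{equation}

\textbf{Concentration of one piece.} Under this conditioning $S_0$ is good, so $Z\ge1$. Let $a\notin S_0$ be a neuron of $I$, and let $Z_{-a}$ be the part of $Z$ coming from sets that omit $a$. Removing $a$ from a good set of size $s\le d$ leaves a good set, and the ratio of their weights is
\[
\binom s{s_0}^{-1}\Big/\binom{s-1}{s_0}^{-1}=\frac{s-s_0}s\le\frac hd.
\]
Hence $Z_{-a}\le Z\le(1+h/d)Z_{-a}$. Changing the hyperplane of one neuron therefore changes $\ln Z$ by at most $h/d$. The exponential-moment form of the bounded differences inequality \citep{mcd} gives $\E'e^{\pm(\ln Z-\E'\ln Z)}\le e^{\nu/8}$. Multiplying the two bounds yields $\E'Z\cdot\E'Z^{-1}\le e^{\nu/4}$. By Markov's inequality, the conditional probability that $Z<e^{-\varepsilon L}\E'Z$ is at most $e^{\nu/4-\varepsilon L}=o(1)$. The first term of $X$ is constant, so w.h.p.\ $X\ge e^{-\varepsilon L}\E'X$.

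\textbf{Conclusion.} By \eqref{eq:mean}, each pair $(I,S_0)$ satisfies
\[
X(I,S_0)\ge2\Phi(n-1,d)\,e^{-(1-r^2+2\varepsilon)L}
\]
with the same probability $1-o(1)$. By Markov's inequality, w.h.p.\ at least half of the pairs satisfy it. Now \eqref{eq:avg} gives \eqref{eq:goal}.
\end{proof}

\section{Missing Proof of Theorem~\ref{thm:phase}}\label{app:phase}

\begin{proof}
Write $J=J_{N,k}$. For all integers $t$ and all $r\in(0,1]$,
\[
\Phi(n,t)\le2\Phi(n-1,t)\le2(1+r)^nr^{-t}.
\]
The upper bound now follows from Proposition~\ref{prop:exact} and Lemma~\ref{lem:cost}(ii).

For the lower bound we first show that, uniformly in $u\in[0,1]$,
\begin{equation}\label{eq:ldp}
e^L\,\Prob(J\le2uL)\ge\exp\big((u-u\ln u-o(1))L\big).
\end{equation}
For $u=0$ this holds because $\Prob(J=0)=\gamma(C_I)=e^{-L}$. For fixed $u>0$, take $v\in(0,u)$ and tilt the law of $J$ by $v^{J/2}$. By Lemma~\ref{lem:cost}(ii), the tilted expectation of $z^{J/2}$ is $\exp(v(z-1)L+o(L))$ for $0<z\le1/v$. Chernoff bounds with $z$ on either side of $1$ show that $J/(2L)\to v$ in tilted probability. Undoing the tilt, for fixed $0<\delta<u-v$ we eventually have
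\[
\Prob(J\le2uL)\ge\Prob\big(|J/(2L)-v|\le\delta\big)\ge\tfrac12\,e^{-(1-v)L}\,v^{-(v-\delta)L}.
\]
Letting $\delta\downarrow0$ and $v\uparrow u$ gives \eqref{eq:ldp} for this $u$. The left side of \eqref{eq:ldp} is monotone in $u$, and $u-u\ln u$ is uniformly continuous on $[0,1]$. A finite grid therefore gives uniformity.

Let $r$ attain $\mathcal B$, and put $s_*=nr/(1+r)$ and $j_*=2Lr^2$. Differentiating in $\ln r$ shows that $s_*+j_*\le d$, with equality unless $r=1$. Let $s=\lceil s_*\rceil\in[1,d]$. If $J\le j_*$, then $d-J\ge s$. Hence
\[
\E R(\Sph^d)\ge e^L\,\Prob(J\le j_*)\,\Phi(n,s)\ge e^{r^2L-o(L)}\,r^{-j_*}\,\Phi(n,s).
\]
Moreover,
\[
\sqrt{8s}\ \Phi(n,s)\ge\min_{0<z\le1}(1+z)^nz^{-s}\ge\min_{0<z\le1}(1+z)^nz^{-s_*}=(1+r)^nr^{-s_*}.
\]
For $s\le n/2$, the first inequality is the standard entropy lower bound on $\binom ns$. For $s>n/2$, it follows from $\Phi(n,s)\ge2^{n-1}$. Since $r^{-s_*-j_*}=r^{-d}$, the lower bound follows.
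\end{proof}

\section{Missing Proof of Theorem~\ref{thm:manifold}}\label{app:manifold}

Put $b=k\sqrt\ell$ and $n_*=n+b$. Let $\iota(q)=\varphi(Q^{-1}(q))$ be the Gaussian isoperimetric function. It is concave, vanishes at $0$, increases on $[0,1/2]$, and is of order $q\sqrt{\ln(1/q)}$ on $(0,3/4]$. A part of the layer that has biases acts as a bias-free part on $(x,1)/\sqrt2$. This map sends unit vectors to unit vectors and scales distances by $1/\sqrt2$. We can therefore treat all the bias conventions together.

\begin{lemma}\label{lem:small}
For each $j\ge0$, we have $\binom Nk\Prob(J_{N,k}=j)\le C_j\,b^j$.
\end{lemma}

\begin{proof}
The cases $j=0$ and $N<2j$ are immediate, since $b\ge\sqrt{\ln2}$. Assume $j\ge1$ and $N\ge2j$. If $g\notin\overline{C_I}$, its nearest point in $\overline{C_I}$ has coordinates $\max\{g_i,\tau\}$ on $I$ and $\min\{g_i,\tau\}$ off $I$. Here $\tau$ minimizes
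\[
\sum_{i\in I}(\tau-g_i)_+^2+\sum_{i\notin I}(g_i-\tau)_+^2.
\]
Let $T$ be the set of coordinates that move. By stationarity, $\tau$ is the mean of $(g_i)_{i\in T}$, so $T$ meets both $I$ and its complement. Almost surely no other coordinate equals $\tau$, and the face then has codimension $|T|-1$. Furthermore,
\[
I=\{i\in T:g_i<\tau\}\cup\{i\notin T:g_i>\tau\}.
\]
Given $g$, a set $T$ of size $j+1$ thus arises from at most one $I$. It can arise only if the number $Y$ of coordinates outside $T$ that exceed the mean of $g_T$ lies in $[k-j,k-1]$. Hence
\[
\binom Nk\Prob(J_{N,k}=j)\le\binom N{j+1}\Prob(k-j\le Y\le k-1).
\]
The mean of $g_T$ has density $c_j\varphi^{j+1}$. With $N'=N-j-1$ and the substitution $q=Q(\tau)$,
\[
\Prob(Y=a)=c_j\int_0^1\iota(q)^j\binom{N'}aq^a(1-q)^{N'-a}\,dq.
\]
Monotonicity and concavity give $\iota(q)\le\iota(k/N)(1+qN/k)$. For $a<k$ and $0\le i\le j$,
\[
\int_0^1q^i\binom{N'}aq^a(1-q)^{N'-a}\,dq=\frac{(a+i)!\,N'!}{a!\,(N'+i+1)!}\le\frac{C_jk^i}{N^{i+1}}.
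\]
So $\Prob(Y=a)\le C_j\,\iota(k/N)^j/N$. The lemma follows from $N\iota(k/N)\le Cb$.
\end{proof}

\begin{lemma}\label{lem:pair}
Let $s\ge1$ be an integer. Two unit inputs at angle $\theta>0$ receive the same coalition from a Gaussian router with probability at most $C_s(b\theta)^{-s}$.
\end{lemma}

\begin{proof}
The probability is $0$ if $\theta=\pi$. We may also assume that $N$ is large in terms of $s$, since otherwise $b\theta$ is bounded. The two score vectors are positive multiples of $u\pm\tan(\theta/2)v$, with $u,v$ independent standard Gaussians in $\R^N$. If both select $I$, then
\[
u_i-u_{i'}>\tan(\theta/2)\,|v_i-v_{i'}|\qquad\text{for all }i\in I,\ i'\notin I.
\]
In particular, $I$ indexes the $k$ largest coordinates of $u$. Write $u_{(1)}>u_{(2)}>\cdots$ for the order statistics, and let $\Delta=u_{(k)}-u_{(k+s)}$. Apply the display with $i$ of rank $k$ and $i'$ of ranks $k+1,\dots,k+s$. Given $u$ and $v_i$, these $s$ conditions are independent, so they all hold with probability at most $(2\Delta/\theta)^s$.

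We bound $\Delta$ by R\'enyi's representation, as in \citep{bt}. The variables $-\ln Q(u_i)$ are independent standard exponentials. The gap $\Delta'$ between their $k$-th and $(k+s)$-th largest values is distributed as $\sum_{i=k}^{k+s-1}E_i/i$, with $E_i$ independent standard exponentials. So $\E(\Delta')^s\le C_sk^{-s}$.

The derivative $\varphi/Q$ of $-\ln Q$ is increasing. Let $q_0=\sqrt{k/N}<3/4$. On the event $Q(u_{(k+s)})\le q_0$, we therefore have
\[
\Delta\le\Delta'\,q_0/\iota(q_0)\le C\Delta'/\sqrt\ell.
\]
This event fails only if a binomial variable with mean $\sqrt{Nk}$ is less than $k+s\le0.8\sqrt{Nk}$. That has probability at most $e^{-\sqrt{Nk}/50}\le C_sb^{-s}$, because $b\le\sqrt{Nk}$. Adding the two contributions proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:manifold}]
\textbf{Upper bound.} Let $\mathcal P$ be either the family of nonempty routing cones or the family of cells of one arrangement $\A_I$. It is a rotation-invariant random family of cones in $\R^p$, with $p\in\{d_{in},d_{in}+1\}$. For $t\le p$ we have
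\[
\E\sum_{\Omega\in\mathcal P}G_t(\Omega)\le Cn_*^t.
\]
For the arrangement, this holds because $2\Phi(n-1,t)\le2n^t$. For the router, the left side equals $\binom NkG_{\min\{t,p-1\}}(C_I)$, so it follows from \eqref{eq:crofton} and Lemma~\ref{lem:small}.

Let $\varepsilon=1/n_*$, and choose $r\le\varepsilon$ with $r^{-2}-1=\varepsilon^{-2}$. If $\dist(g/|g|,\Omega)\le\varepsilon$, then $\dist(g,\Omega)\le\varepsilon|g|$. The length and direction of $g$ are independent, and $\E e^{-|g|^2/2}=2^{-p/2}$. So \eqref{eq:steiner} and \eqref{eq:crofton} give
\[
\Prob\big(\dist(g/|g|,\Omega)\le\varepsilon\big)\le2^{p/2}\,\E\,r^{J(\Omega)}\le2^{p/2}\sum_{t=0}^p\varepsilon^tG_t(\Omega).
\]
Sum over $\Omega\in\mathcal P$ and use rotation invariance. The expected number of members of $\mathcal P$ within distance $\varepsilon$ of any fixed unit vector is at most a constant.

Cover $\M$ by $O(\varepsilon^{-d})$ sets $U$, each the part of $\M$ within distance $\varepsilon$ of one of its points. For each such set,
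\[
R(U)\le\sum_I\mathbf 1\{\Omega_I\cap U\ne\emptyset\}\cdot\#\{\text{cells of }\A_I\text{ that meet }U\}.
\]
The two factors are independent, so $\E R(U)=O(1)$. Thus $\E R(\M)=O(n_*^d)$.

\textbf{Lower bound.} Let $\mu$ be the normalized volume on $\M$. Let $P(x,y)$ be the probability that $x$ and $y$ lie in the same region. Both the router and the experts see $x$ and $y$ at an angle of at least $|x-y|/\sqrt2$. Given a common coalition, the probability that none of its hyperplanes separates them is at most $e^{-cn|x-y|}$. Together with Lemma~\ref{lem:pair} for $s=d+1$, this gives
\[
P(x,y)\le C\big(1+n_*|x-y|\big)^{-(d+1)}.
\]
Every ball of radius $t$ has $\mu$-measure at most $Ct^d$. Summing over dyadic shells gives $\iint P\,d\mu\,d\mu\le Cn_*^{-d}$. Almost surely the regions cover $\mu$-almost all of $\M$. By the Cauchy--Schwarz and Jensen inequalities,
\[
\E R(\M)\ge\E\Big[\Big(\sum_{\text{regions }A}\mu(A)^2\Big)^{-1}\Big]\ge\Big(\iint P\,d\mu\,d\mu\Big)^{-1}\ge c\,n_*^d.\qedhere
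\]
\end{proof}

\section{Missing Proofs of Theorem~\ref{thm:entropy} and Proposition~\ref{prop:moment}}\label{app:design}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
Let $j_1=\lceil\sqrt{Ld}\rceil$, so that $L=o(j_1)$ and $j_1=o(d)$. By Lemma~\ref{lem:ratio}(i) and Lemma~\ref{lem:cost}(i), every nonempty routing cone eventually satisfies
\[
\E\,\psi(J(\Omega_I))\ge\E\,r^{J(\Omega_I)}-r^{j_1}\ge p_I^{1-r^2}-r^{j_1}.
\]
Sum over $I$ and note that $e^Lr^{j_1}\to0$. This proves the first inequality. Since the rows are distinct, $\sum_Ip_I=1$. Jensen's inequality gives $\sum_Ip_I\,e^{-r^2\ln p_I}\ge e^{r^2\mathrm{Ent}}$, which is the second.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:moment}]
We use the classical proof that cyclic polytopes are neighborly \citep{ziegler}. Given $I$, let the first $2k$ coordinates of $x$ be the coefficients of $t,\dots,t^{2k}$ in $f(t)=-\prod_{i\in I}(t-i)^2$. Expert $i$ then has score $f(i)-f(0)$. So $x\in\Omega_I$, whatever its other coordinates are.

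If $|S|\le d+1-2k$, the subspace $V_S$ almost surely maps onto $\R^{2k}$ under projection to the first $2k$ coordinates. All such $S$ are therefore good for $I$, and \eqref{eq:good} gives the stated count.

Finally, $\Phi(n,d+1-2k)\ge2\Phi(n-1,d-2k)$. By Lemma~\ref{lem:ratio}(i), eventually $\Gamma\ge e^L\psi(2k)\ge e^L(\rho/2)^{2k}$. This equals $e^{(1-o(1))L}$, because $k=o(L)$.
\end{proof}

\end{document}
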